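# Half-Average Nulls Can Audit Every Social Choice Function, and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHANGRLA reduces risk-limiting audits (RLAs) of many social choice functions to tests of whether certain lists of nonnegative numbers have average at most 1/2. This paper extends the reduction to every anonymous social choice function and finds its worst-case cost up to an absolute constant. Suppose there are $d$ types of ballot card, and some RLA, of any construction, usually stops within $n$ random draws on a convex set of vote profiles. Then a single set of half-average assertions implies the outcome and can be confirmed at risk limit $\alpha$, throughout that set, with expected sample size
$$O\big(n^2\log(1+d/n)+n\log(1/\alpha)\big).$$
This order is optimal in $n$, $d$ and $\alpha$ simultaneously, however the assertions are tested. Choosing assertions in rounds removes the need for convexity and for reported tallies, at an extra cost of $O(n\log\log n)$ draws. When $d$ is large, order $n^2\log d$ draws can be necessary even if the reported tallies are exactly right. The results concern sample size; the construction is not claimed to be computationally efficient.

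**Keywords:** risk-limiting audits, assorters, sequential tests, U-statistics, lower bounds

## 1 Introduction

A *risk-limiting audit* (RLA) examines paper ballot cards until it confirms the reported outcome or has counted them all. Its *risk limit* $\alpha$ bounds the chance that it confirms a wrong outcome. Stark's SHANGRLA framework [16] builds RLAs from *assertions*, each saying that a nonnegative function of the cards, an *assorter*, has average greater than 1/2. Together the assertions must imply that the outcome is right. The audit stops when every complementary null hypothesis has been rejected.

**Contests with known assertions.** The original paper covers plurality, approval, super-majority, D'Hondt and scoring rules, and instant-runoff voting (IRV) by way of RAIRE [4]. Later work treats party lists [3], Condorcet methods [5], Meek's single transferable vote [12] and parliamentary majorities [10]. AWAIRE [8] learns from the sample which IRV assertions to emphasize. The tests of individual nulls have also improved [17, 18]. Each of these reductions uses the structure of a particular rule.

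Blom et al. [3] turn any sufficient system of linear inequalities into assorters. They suspect that there is no general method for finding such a system, and that some social choice functions may have none [3, footnote 13]. If sample size is no concern, one can simply assert that every tally is as reported. The substantive question is whether assertions can always be found that are cheap to test.

**General-purpose methods.** Mismatch-based audits [7] apply to any rule with a known lower bound on its margin. They need a cast vote record (CVR) for each card, and their assertion fails once the number of wrong CVRs reaches that bound, even if the errors are harmless. Another option is to estimate the frequency of all $d$ types of card. Its cost grows linearly in $d$, which for ranked ballots is factorial in the number of candidates. Linear statistics are nearly optimal for testing one convex hypothesis against another [11, 14], but the set of wrong outcomes need not be convex, or a union of few convex sets.

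**What this paper adds.** We compare SHANGRLA with an arbitrary competing audit that needs $n$ draws.

- Theorem 1 converts the competitor into assertions that can be confirmed in $O(n^2\log(1+d/n)+n\log(1/\alpha))$ draws by the simplest martingale test. For $d\le n$ this is the cost of estimating every frequency. For larger $d$ the dependence on $d$ becomes logarithmic, so the bound for every ranked rule is polynomial in $n$ and the number of candidates.
- Theorem 2 does nearly as well at every profile at once, without reported tallies.
- Theorem 3 shows that the bound of Theorem 1 cannot be improved by any choice of assertions or tests.
- Theorem 4 shows that for large $d$ neither exact tallies nor multiple rounds avoid this cost.

**Borrowed ideas.** Lemma 1 is a distributional form of the stability of subbagging, due to Soloff, Barber and Willett [15]. The variance-dependent tolerance in Section 3.2 resembles the VSTAT oracle of Feldman et al. [9]. Blanc and Valiant [2] obtain an overhead polynomial in $n$ and $\log d$ by subsampling, for a different problem. Section 4.1 uses a Gilbert–Varshamov code and a simple version of Wyner's soft-covering argument [19].

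## 2 Sorting Out the Question

### 2.1 Profiles and assertions

Each of $N$ cards has a *type* in a set $B$ of size $d\ge2$. Let $\Delta$ be the set of probability distributions on $B$, called *profiles*, and let $\Delta_N$ be those that $N$ cards can realize. For a function $G$ on $B$, write $p(G)$ and $\operatorname{Var}_p(G)$ for its mean and variance under $p$. Logarithms are natural unless a base is shown.

We assume only that the social choice function is anonymous, meaning that it depends on the cards through their profile. Let $W\subset\Delta_N$ be the profiles at which the reported outcome is wrong.

For instance, suppose Alice reportedly beat Bob. In a ballot-polling audit the types are "Alice," "Bob" and "neither," and $W$ consists of the profiles with $p(\text{Alice})\le p(\text{Bob})$. In a comparison audit a type is a pair (CVR, actual vote), and $W$ contains only wrong profiles consistent with the CVRs.

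An *audit* draws cards uniformly with replacement and sees their types $X_1,X_2,\dots$. It may randomize. It confirms the outcome at a stopping time $\tau$, where $\tau=\infty$ stands for a full hand count. It has risk limit $\alpha$ if $\Pr_p(\tau<\infty)\le\alpha$ for all $p\in W$. Section 5.1 discusses sampling without replacement.

An assorter $A:B\to[0,\infty)$ makes the assertion $p(A)>1/2$. A set of assertions is *sufficient* if at least one is false at each $p\in W$. A *level-$\alpha$ test* of the set is any audit with $\Pr_p(\tau<\infty)\le\alpha$ at every $p\in\Delta_N$ where some assertion is false. A level-$\alpha$ test of a sufficient set has risk limit $\alpha$.

Our upper bounds use only the *product test*. It rejects the null for $A$ once
$$\prod_{j=1}^m 2A(X_j)\ge 1/\alpha,$$
and confirms when every null has been rejected. This is the with-replacement form of the Kaplan–Kolmogorov test in [16]. If $p(A)\le 1/2$, the product is a nonnegative supermartingale, so the test has level $\alpha$ by Ville's inequality.

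### 2.2 Benchmarks

For nonempty $Q\subset\Delta$, an *$(n,Q)$-benchmark* is an audit with risk limit $1/4$ that, for every $q\in Q$, confirms within $n$ independent draws from $q$ with probability at least $3/4$. It need not use assertions. By Markov's inequality, any RLA with risk limit at most $1/4$ and expected sample size at most $n/4$ on $Q$ qualifies. The set $Q$ might be the reported profile alone, or all profiles within some anticipated rate of error.

Throughout, $0<\alpha\le1/4$, and
$$\ell\equiv n\log(1+d/n)>1,\qquad L\equiv\log(1/\alpha).$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 From Audits to Assorters

Fix an audit with risk limit $1/4$ and an integer $n\geq 1$. Let $f(p)$ be the probability that it confirms within $n$ draws from $p$. Then $f\le1/4$ on $W$, and
$$f(p)=\mathbb E_p\,\phi(X_1,\dots,X_n)$$
for some $\phi:B^n\to[0,1]$. Averaging over permutations, we may take $\phi$ symmetric.

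We will find a convex set on which $f\ge1/2$ and which soon contains the profile of the sample. Assorters will then separate that set from $W$.

### 3.1 Probes

Let $U(x_1,\dots,x_{2n})$ be the average of $\phi$ over all $\binom{2n}{n}$ choices of $n$ of the arguments. Then $f(p)=\mathbb E_pU$. For $x\in B^{2n-1}$, define the *probe*
$$G_x(b)\equiv U(x,b)\in[0,1].$$
The probes do not depend on $p$, yet under every $p$ a random probe has small variance.

**Lemma 1.** *If $x$ consists of $2n-1$ independent draws from $p\in\Delta$, then $\mathbb E\operatorname{Var}_p(G_x)\le 1/(16n)$.*

**Proof.** Hoeffding's decomposition [13] under $p$ gives
$$\phi=f(p)+\sum_{k=1}^n\ \sum_{S\subset[n],\,|S|=k}\phi_k(X_S),$$
where each $\phi_k$ is symmetric and has mean zero in each argument separately. The terms are orthogonal. With $\sigma_k^2=\mathbb E\phi_k^2$, we have $\sum_k\binom nk\sigma_k^2=\operatorname{Var}\phi\le1/4$. Averaging gives
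$$U=f(p)+\sum_{k=1}^n\rho_k\sum_{S\subset[2n],\,|S|=k}\phi_k(X_S),\qquad \rho_k=\binom nk\Big/\binom{2n}k\le2^{-k}.$$
Subtracting the conditional mean given the first $2n-1$ draws leaves exactly the terms with $2n\in S$. Since $k\rho_k\le1/2$,
$$\mathbb E\operatorname{Var}_p(G_x)=\sum_k\binom{2n-1}{k-1}\rho_k^2\sigma_k^2=\sum_k\frac{k\rho_k}{2n}\binom nk\sigma_k^2\le\frac1{16n}.\qquad\square$$

### 3.2 Close enough

Put $\varepsilon\equiv1/(900n)$. Say that $r$ is *close to* $q$ if every probe $G$ satisfies
$$|r(G)-q(G)|\le2\sqrt{\varepsilon\operatorname{Var}_q(G)}+2\varepsilon.\tag{1}$$
The left side is convex in $(r,q)$ and the right side is concave. Hence the pairs $(r,q)$ with $r$ close to $q$ form a compact convex set.

**Lemma 2.** *If $r$ is close to $q$, then $|f(r)-f(q)|\le1/12$.*

**Proof.** Let $p_t=(1-t)q+tr$ for $0\le t<1$, and let $x$ consist of $2n-1$ independent draws from $p_t$. By the symmetry of $U$,
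$$\frac{d}{dt}f(p_t)=2n\,\mathbb E\big[r(G_x)-q(G_x)\big].$$
Concavity of the variance gives $\operatorname{Var}_q(G)\le\operatorname{Var}_{p_t}(G)/(1-t)$. By (1), Jensen's inequality and Lemma 1 at $p_t$,
$$\Big|\frac{d}{dt}f(p_t)\Big|\le2n\left(2\sqrt{\frac{\varepsilon}{16n(1-t)}}+2\varepsilon\right)=\sqrt{\frac{n\varepsilon}{1-t}}+4n\varepsilon.$$
The integral of this bound over $[0,1]$ is $2/30+4/900<1/12$. $\square$

Let $\hat q_m$ be the empirical profile of $m$ independent draws from $q$.

**Lemma 3.** $\Pr_q(\hat q_m\text{ is not close to }q)\le\exp\big(6\ell-m/(1800n)\big)$.

**Proof.** Fix a probe $G$. Let $V=\operatorname{Var}_q(G)$ and $\lambda=\min(1,\sqrt{\varepsilon/V})$, with $\lambda=1$ if $V=0$. Then $\varepsilon/\lambda+\lambda V$ is at most the right side of (1). Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log q\big(e^{\pm\lambda(G-q(G))}\big)\le\lambda^2V.\tag{2}$$

Suppose first that $d\ge n$, so that $\ell\ge n\log2$. By (2) and Chernoff's bound, $r=\hat q_m$ violates (1) for this probe with probability at most $2e^{-m\varepsilon}$. A probe $G_x$ depends only on the multiset of entries of $x$, so the number of probes is at most
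$$\binom{2n+d}{2n}\le\Big(e\big(1+\tfrac d{2n}\big)\Big)^{2n}\le e^{2n+2\ell}\le e^{5\ell}.$$
A union bound and $2\le e^\ell$ give the claim.

Now suppose that $d<n$, so that $\ell\ge d\log2$. By (2) and the variational formula for relative entropy,
$$\lambda|r(G)-q(G)|\le\mathrm{KL}(r\|q)+\lambda^2V.$$
Thus $\mathrm{KL}(r\|q)\le\varepsilon$ implies that $r$ is close to $q$. Agrawal [1, Theorem I.3] proves that
$$\mathbb E\exp\big(u\,\mathrm{KL}(\hat q_m\|q)\big)\le(1-u/m)^{-(d-1)},\qquad 0\le u<m.$$
Taking $u=m/2$ bounds the failure probability by $2^{d}e^{-m\varepsilon/2}\le e^{\ell-m\varepsilon/2}$. $\square$

### 3.3 An assorter for every wrong profile

**Lemma 4.** *Let $K\subset\Delta$ be nonempty, compact and convex, with $f\ge1/2$ on $K$. For each $p\in W$ there is an assorter $A_p:B\to[1/4,3/4]$ such that*
$$p(A_p)=\tfrac12\qquad\text{and}\qquad r(\log 2A_p)\ge\frac1{128n}\quad\text{for all }r\in K.$$

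**Proof.** Let $H$ be the set of functions $h:B\to[-1/2,1/2]$ with $p(h)=0$. Fix $r\in K$. Put $w=(r-p)/(r+p)$, with $0/0=0$, and
$$D\equiv r(w)-p(w)=r(w^2)+p(w^2).$$
The function $h=(w-p(w))/4$ lies in $H$. It has $r(h)=D/4$ and $r(h^2)\le\big(r(w^2)+p(w)^2\big)/8\le D/8$. Therefore $r(h-h^2)\ge D/8$.

To bound $D$ below, let $\rho=\sum_b\sqrt{r(b)p(b)}$. Then $D\ge\sum_b(\sqrt{r(b)}-\sqrt{p(b)})^2=2(1-\rho)$. Since $f(r)-f(p)\ge1/4$, the standard bound on total variation by Hellinger affinity gives
$$\tfrac1{16}\le\mathrm{TV}(r^{\otimes n},p^{\otimes n})^2\le1-\rho^{2n}\le2n(1-\rho)\le nD.$$

We have shown that $\min_{r\in K}\max_{h\in H}r(h-h^2)\ge1/(128n)$. The payoff is continuous, linear in $r$ and concave in $h$, and both sets are compact and convex. By the minimax theorem, one $h\in H$ achieves the bound for all $r\in K$. Take $A_p=(1+h)/2$, and use $\log(1+h)\ge h-h^2$ for $h\ge-1/2$. $\square$

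The assertions made by $\{A_p:p\in W\}$ are sufficient, since the one made by $A_p$ is false at $p$. By Jensen's inequality they are all true on $K$. Moreover, $\prod_{j\le m}2A_p(X_j)=\exp\big(m\,\hat q_m(\log 2A_p)\big)$, so
$$\hat q_m\in K\ \text{ and }\ m\ge128nL\quad\Longrightarrow\quad\text{the product test confirms by draw }m.\tag{3}$$
No union bound over the assertions is needed.

**Theorem 1.** *Consider any anonymous social choice function. Suppose $Q\subset\Delta$ is convex and an $(n,Q)$-benchmark exists. Then there is a finite sufficient set of assertions, true throughout $Q$, whose product test satisfies*
$$\mathbb E_q\tau\le C\big(n^2\log(1+d/n)+n\log(1/\alpha)\big)$$
*for every $q\in Q$ and every risk limit $\alpha\le1/4$. The assorters take values in $[1/4,3/4]$ and do not depend on $\alpha$.*

**Proof.** Define $f$ from the benchmark. Since $f$ is continuous, we may take $Q$ closed. Let $K$ be the set of profiles close to some member of $Q$. It contains $Q$, and it is a projection of a compact convex set. Lemma 2 gives $f\ge3/4-1/12$ on $K$, so Lemma 4 supplies the assertions.

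Let $m_0=\lceil\max(128nL,\,10800n\ell)\rceil$. For $q\in Q$ and $m\ge m_0$, (3) and Lemma 3 give
$$\Pr_q(\tau>m)\le e^{-(m-m_0)/(1800n)}.$$
Summing over $m$ gives $\mathbb E_q\tau\le m_0+1800n+1$. $\square$

### 3.4 Auditing without tallies

Any fixed assertions hold on a convex set of profiles. The profiles at which a given candidate wins need not form a convex set, as IRV shows. To handle all of them, we let the sample choose the assertions.

A *multi-round audit* fixes levels $\alpha_j$ with $\sum_j\alpha_j\le\alpha$. In round $j$ it first draws at least one card. It may then select a sufficient set of assertions, using all the cards seen so far, and apply a level-$\alpha_j$ test of that set to fresh draws. It confirms if one of these tests does. By a union bound, its risk limit is $\alpha$.

**Theorem 2.** *Fix any audit with risk limit $1/4$. Let $n(q)$ be the least positive number of draws within which it confirms at $q$ with probability at least $3/4$. There is a multi-round audit with risk limit $\alpha$, using only product tests, such that for every $q$ with $n=n(q)<\infty$,*
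$$\mathbb E_q\tau\le C\big(n^2\log(1+d/n)+n\log(1/\alpha)+n\log\log(3n)\big).$$

**Proof.** In round $j\ge1$, apply Sections 3.1–3.3 with $n_j=2^j$ in place of $n$. This defines $f_j$, $\ell_j$ and a notion of closeness. Set
$$\alpha_j=\frac{\alpha}{j(j+1)},\qquad m_j=\big\lceil 20000\,n_j\big(\ell_j+L+\log(j+1)\big)\big\rceil.$$
Draw $m_j$ cards, with empirical profile $r_j$, and let
$$K_j=\{r:\ r\text{ and }r_j\text{ are both close to some }q'\in\Delta\}.$$
This set is compact and convex, and it contains $r_j$. If $f_j\ge1/2$ on $K_j$, take the assertions of Lemma 4 and run the product test at level $\alpha_j$ on $m_j$ fresh draws. If that condition fails, or the test does not confirm, go to the next round.

Let $j_0=\max(1,\lceil\log_2n(q)\rceil)$ and $j\ge j_0$, so that $f_j(q)\ge3/4$. By Lemma 3, both empirical profiles of round $j$ are close to $q$ with probability at least $1-2e^{-3}>0.9$, independently of earlier rounds. Suppose they are. For any $r\in K_j$, three applications of Lemma 2 along the chain $q,r_j,q',r$ give $f_j(r)\ge3/4-3/12=1/2$, so the test is run. The second empirical profile lies in $K_j$, with $q'=q$. Since $m_j\ge128n_j\log(1/\alpha_j)$, the test confirms by (3).

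Before rounding, $m_j$ grows by a factor between 2 and 4 each round. Hence
$$\mathbb E_q\tau\le\sum_{j\le j_0}2m_j+\sum_{i\ge1}2m_{j_0}(4/10)^i\le Cm_{j_0}.$$
Finally, $n_{j_0}\le2n(q)$. $\square$

## 4 No Better Half

Both lower bounds rest on one fact: an assertion that is true at two profiles is true at their midpoint. We construct wrong profiles that are easy to detect, but are midpoints of profiles that are hard to rule out.

In each construction we first describe an $n$-draw procedure, with confirmation probability $f$. The social choice function then elects Alice, the reported winner, if $f(p)>1/4$, and elects Bob otherwise. The procedure thus has risk limit $1/4$. We take $N$ to be any multiple of a common denominator of the finitely many rational profiles involved. If there are surplus types, the procedure never confirms after seeing one.

### 4.1 The bound is sharp

**Theorem 3.** *Let $n$ and $d$ exceed an absolute constant. For arbitrarily large $N$, there are a social choice function, a convex set $Q$ and an $(n,Q)$-benchmark with the following property. For every $\alpha\le1/4$ and every level-$\alpha$ test of a sufficient set of assertions, some $q\in Q\cap\Delta_N$ has*
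$$\Pr_q\Big(\tau>c\big(n^2\log(1+d/n)+n\log(1/\alpha)\big)\Big)>\tfrac14.$$

**Proof.** *Parameters.* Set
$$n_0=\lfloor n/2\rfloor,\qquad k=\min\big(\lfloor n/12\rfloor,\lfloor d/64\rfloor\big),\qquad t=\Big\lfloor\log_2\frac d{2k}\Big\rfloor\ge5,$$
and put $s=2^t$ and $\theta=20/\lfloor\sqrt{n_0}\rfloor$. For large $n$ and $d$ we have $kt\ge32$, $\theta\le1/2$ and $\theta^{-2}\ge cn$.

Also $kt\ge c\ell$. If $k=\lfloor d/64\rfloor$, this follows from $\ell\le d$. Otherwise it follows from $k\ge n/24$ and $d/(2k)\ge\max(32,6d/n)\ge1+d/n$.

*Cards.* A card is either a *vote* $(i,y)$ or a *challenge* $[i,z]$, where $i\in[k]$, $y,z\in\mathbb F_2^t$ and $z\ne0$. This uses fewer than $2ks\le d$ types. Let $q_0$ be uniform on the votes.

A *word* is a list $a=(a_1,\dots,a_k)$ of nonzero vectors in $\mathbb F_2^t$. Let $h_a(i,y)=(-1)^{a_i\cdot y}$ on votes, and $h_a=0$ elsewhere. Define
$$p_a=(1+\theta h_a)\,q_0,\qquad u_a=\text{uniform on }\{[i,a_i]:i\in[k]\}.$$
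By orthogonality of characters, $q_0(h_a)=0$, and $p_{a'}(h_a)$ is $\theta$ times the fraction of positions in which $a$ and $a'$ agree.

*Two families that look alike.* At most $2^k(s-1)^{k/2}$ words agree with a given word in more than $k/2$ positions. Greedy selection therefore yields at least $((s-1)/4)^{k/2}\ge s^{k/4}$ words, any two of which agree in at most $k/2$ positions. Form $J\ge s^{k/4}/4\ge4s^{k/8}$ disjoint pairs of these words.

Let $m_1=\lfloor k\log s/(8\theta^2)\rfloor\ge cn\ell$, and let $\Lambda_a$ be the density of $p_a^{\otimes m_1}$ with respect to $q_0^{\otimes m_1}$. Then
$$\mathbb E_{q_0}\Lambda_a^2=(1+\theta^2)^{m_1}\le s^{k/8}\le J/4.$$
Use independent fair coins to send one word of each pair to a family $\mathcal C_0$ and the other to $\mathcal C_1$. Let $M_0$ and $M_1$ be the averages of $p_a^{\otimes m_1}$ over these families. Averaged over the coins, the squared $L^2(q_0^{\otimes m_1})$ distance between their densities is
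$$\frac1{J^2}\sum_{\text{pairs }\{a,a'\}}\mathbb E_{q_0}(\Lambda_a-\Lambda_{a'})^2\le\frac12,$$
because $(\Lambda_a-\Lambda_{a'})^2\le\Lambda_a^2+\Lambda_{a'}^2$. We can therefore fix a split with
$$\mathrm{TV}(M_0,M_1)\le\tfrac12\sqrt{1/2}<0.4.\tag{4}$$
Let $Q$ be the convex hull of $q_0$, the $p_a$ with $a\in\mathcal C_0$, and the $u_a$ with $a\in\mathcal C_1$.

*The benchmark.* Draw $n_0$ cards. Look for a word $a\in\mathcal C_1$ such that more than $k/2$ of the challenges $[i,a_i]$ appear among them. If there is none, confirm. Otherwise take the first such word, in a fixed order, and put
$$g=h_a-\tfrac\theta2\mathbf 1_{\text{vote}}.$$
Draw $n_0$ more cards, and confirm if the sum of $g$ over them is less than $2\sqrt{n_0}$.

The variance of $g$ is at most 1 under every profile. Its mean is nonpositive at each generator of $Q$, hence on all of $Q$. Chebyshev's inequality gives $f\ge3/4$ on $Q$.

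Now consider the midpoint $(p_a+u_a)/2$, where $a\in\mathcal C_1$. The first $n_0$ draws miss a given $[i,a_i]$ with probability at most $e^{-n_0/(2k)}\le e^{-3}$. By Markov's inequality, they miss at least half of these challenges with probability at most $2e^{-3}$. Otherwise the benchmark selects $a$, since no other word of $\mathcal C_1$ shares more than $k/2$ of its challenges. In that case $g$ has mean $\theta/4\ge5/\sqrt{n_0}$, and Chebyshev's inequality bounds the chance of confirming by $1/9$. Since $2e^{-3}+1/9<1/4$, the midpoint lies in $W$.

*Assertions are slower.* Take any level-$\alpha$ test of a sufficient set of assertions. Let
$$m=\max\big(m_1,\lfloor L/(4\theta^2)\rfloor\big)\ge cn(\ell+L),\qquad F(p)=\Pr_p(\tau\le m).$$
Suppose, for a contradiction, that $F\ge3/4$ on $Q\cap\Delta_N$.

For each $a\in\mathcal C_1$, every assertion is then true at $u_a$, because $F(u_a)>\alpha$. Some assertion is false at $(p_a+u_a)/2$, so it is false at $p_a$. Thus $F(p_a)\le\alpha\le1/4$ for all $a\in\mathcal C_1$.

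If $m=m_1$, the probabilities of $\{\tau\le m\}$ under $M_0$ and $M_1$ differ by at least $1/2$, contradicting (4).

Otherwise $m\le L/(4\theta^2)$. Fix $a\in\mathcal C_1$. Summing over votes gives $\sum_bq_0(b)^2/p_a(b)=1/(1-\theta^2)\le e^{2\theta^2}$. By Cauchy–Schwarz,
$$F(q_0)^2\le F(p_a)\,e^{2m\theta^2}\le\sqrt\alpha\le\tfrac12,$$
contradicting $F(q_0)\ge3/4$. $\square$

A majority vote over $O(L)$ independent runs of the benchmark has risk limit $\alpha$, confirms on $Q$ with probability at least $1-\alpha$, and uses $O(nL)$ draws. The term $n^2\log(1+d/n)$ is therefore a cost of using assertions.

### 4.2 Perfect tallies do not help

In Theorem 3 the assertions had to serve a whole set of profiles. For large $d$, the same cost arises at a single profile known in advance.

**Theorem 4.** *Let $n$ exceed an absolute constant, and let $d\ge n^{30}$. For arbitrarily large $N$, there are a social choice function, a profile $q\in\Delta_N$ and an $(n,\{q\})$-benchmark such that, for every $\alpha\le1/4$,*
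$$\Pr_q\big(\tau>c\,n^2\log d\big)\ge\tfrac12$$
*for every level-$\alpha$ test of a sufficient set of assertions, and for every multi-round audit with $\sum_j\alpha_j\le\alpha$.*

**Proof.** *Cards.* Set $n'=\lfloor n/100\rfloor$, $k=\lfloor n'(n'-1)/14\rfloor$ and $t=\lfloor\log_4(d/k)\rfloor$. A card shows a label $i\in[k]$ and a vector $x\in\mathbb F_2^{2t}$. Let $q$ be uniform on these types.

For a list $V=(V_1,\dots,V_k)$ of $t$-dimensional subspaces, let $p_V$ choose $i$ uniformly and then $x$ uniformly from $V_i$. Write $V^\perp=(V_1^\perp,\dots,V_k^\perp)$, which is another such list.

*The benchmark.* Draw 100 batches of $n'$ cards. In each batch, find the first pair of cards with equal labels. Confirm if every batch has such a pair and at most 62 of the 100 pairs have orthogonal vectors.

Under $q$, a batch lacks a pair with probability at most $e^{-n'(n'-1)/(2k)}\le e^{-7}$. Given the labels, the selected pairs are independent, and each is orthogonal with probability $(1+4^{-t})/2\le0.51$. Hoeffding's inequality gives
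$$f(q)\ge1-100e^{-7}-e^{-200(0.12)^2}>3/4.$$

Under $(p_V+p_{V^\perp})/2$, the two cards of a pair come from different components with probability $1/2$, and are then orthogonal. Two independent uniform vectors from one subspace are orthogonal with probability at least $1/2$. So each pair is orthogonal with probability at least $3/4$, independently given the labels. Hence $f\le e^{-200(0.13)^2}<1/4$, and every such midpoint lies in $W$.

*Each component looks like $q$.* Let $m=\lfloor kt/8\rfloor\ge cn^2\log d$, and choose the $V_i$ independently and uniformly. We claim that
$$\mathrm{TV}\big(\mathbb E_V\,p_V^{\otimes2m},\ q^{\otimes2m}\big)\le\eta\equiv ke^{-0.4t}.\tag{5}$$

The labels have the same distribution under both laws. Condition on them, and suppose label $i$ occurs $h_i$ times. The groups of vectors with different labels are then independent under both laws.

Under either law, the vectors with label $i$ are linearly dependent with probability at most $2^{h_i-t}$, by a union bound over nontrivial linear combinations. If $h_i\le t$, then conditional on linear independence they are uniform over independent $h_i$-tuples, because both laws are invariant under invertible linear maps. So the two laws of this group differ by at most $2^{h_i-t}$ in total variation. That bound is trivial for $h_i>t$. Summing over $i$ and averaging over the labels gives
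$$k2^{-t}(1+1/k)^{2m}\le k2^{-t}e^{t/4}\le\eta,$$
which proves (5).

*Assertions are slower.* Take a level-$\beta$ test of a sufficient set of assertions, and put $F(p)=\Pr_p(\tau\le m)$. Then $F(p)^2$ is the chance that two independent runs of $m$ draws both confirm. Applying (5) to $F$ and to $F^2$ gives
$$\mathbb E_V\big(F(p_V)-F(q)\big)^2\le3\eta.$$
So $F(p_V)\ge F(q)-3\sqrt\eta$ with probability at least $2/3$. Since $V^\perp$ is distributed as $V$, there is a $V$ for which this inequality holds at both $p_V$ and $p_{V^\perp}$. Their midpoint lies in $W$, so some assertion is false at one of them. Therefore
$$F(q)\le\beta+3\sqrt\eta.\tag{6}$$

A multi-round audit begins at most $m$ rounds within $m$ draws. Applying (6) to each round, conditionally on the past, gives $\Pr_q(\tau\le m)\le\alpha+3m\sqrt\eta$. This bound also covers a single test. Finally, $k\le n^2$ and $t\ge20\log n-1$, so
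$$3m\sqrt\eta\le k^{3/2}\,t\,e^{-0.2t}=O\big((\log n)/n\big),$$
which is at most $1/4$ for large $n$. $\square$

## 5 Discussion

### 5.1 With or Without

The competitor may sample without replacement. The types of $n$ cards drawn with and without replacement have laws within $\min(n^2,2dn)/N\le3n\ell/N$ of each other in total variation [6].

Suppose an audit without replacement has risk limit $1/5$ and confirms at $q\in\Delta_N$ within $n$ draws with probability at least $4/5$. If $N\ge60n\ell$, its first $n$ steps form an $(n,\{q\})$-benchmark, and Theorems 1 and 2 apply. If $N<60n\ell$, a full hand count already meets their bounds.

### 5.2 Bargains

The rules in Section 4 are artificial, and structured rules can cost much less. Suppose $W$ is covered by $J$ convex sets on which the benchmark confirms with probability at most $1/4$. Classical tests between convex hypotheses [11, 14] then supply $J$ assorters that need $O(n(\log J+L))$ draws. Theorem 1 applies when no small cover is available.

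### 5.3 The Fine Print

The construction uses up to one assertion per wrong profile, and its constants are large. It is not proposed as a replacement for tailored audits of familiar rules. Stratified and batch-level designs are not treated. Theorem 3 settles the order of the cost for convex $Q$ at all large $n$ and $d$. For a single known profile, Theorem 4 settles it only when $d\ge n^{30}$ and the risk limit is fixed.

## 6 Conclusions

The reduction of election audits to half-average nulls requires nothing of the social choice function beyond anonymity. If any audit can confirm an outcome in $n$ random draws on a convex set of profiles, then one set of assertions can do so in $O(n^2\log(1+d/n)+n\log(1/\alpha))$ draws, using only products of assorter values. Choosing assertions in rounds gives nearly the same bound at every profile, without reported tallies. In the worst case, no other assorters or risk-measuring functions improve that order.
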